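\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fn}{f_{\mathrm{NOD}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GF}{\operatorname{GF}}
\newcommand{\G}{\mathcal{G}}

\title{On the limiting nonorthogonality of\\ mixed-level supersaturated designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed-level supersaturated design is usually shown to be optimal by checking that it attains a lower bound on average nonorthogonality. In this paper, we determine what such designs can achieve when the level sizes are fixed and the numbers of factors grow in proportion to the run size. The limiting nonorthogonalities within and between groups of factors are exactly those of arbitrary real unit vectors. Every limit is approached by balanced designs without fully aliased columns, along all run sizes divisible by the level sizes. This yields a closed formula for the asymptotic minimum of $E(\fn)$. On an explicit range of parameters the formula exceeds the standard bound, and there no sequence of designs is asymptotically optimal under both $E(\fn)$ and $\chi^2$. The formula is a lower bound at every run size, and some Kronecker sum designs attain it exactly. Finally, suppose that $\chi^2$ is summed only over prescribed pairs of level sizes, with the number of level sizes unrestricted. We deduce from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ that no algorithm can then approximate the limiting optimum.
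\end{abstract}

\section{Introduction}

A supersaturated design (SSD) has more main-effect degrees of freedom than its runs can support, so some of its columns must be nonorthogonal. Since Booth and Cox (1962), Lin (1993) and Wu (1993), such designs have been ranked by their average nonorthogonality. For mixed levels, the usual measures are $E(\fn)$ [Fang, Lin and Liu (2003)] and $\chi^2$ [Yamada and Matsui (2002)]. Each has a lower bound, which is attained when suitable coincidence numbers between runs are as equal as possible. Designs attaining these bounds have been constructed for special parameters by, among others, Fang et al.\ (2004), Liu and Lin (2009) and Sun, Lin and Liu (2011). The last paper uses Kronecker sums with difference matrices and imposes a separate numerical condition for each criterion. These results do not give the best value for other parameters. Nor do they say whether the bounds are then close to the truth, or when one design can be good under both criteria.

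This paper answers these questions asymptotically, for fixed level sizes and numbers of factors proportional to the run size. The main result is that the discreteness of the levels costs nothing in the limit. Any average nonorthogonalities within and between groups that real unit vectors can attain are also attained, in the limit, by balanced columns with any prescribed level sizes. We draw three consequences.
\begin{enumerate}
\item[(i)] The asymptotic minimum of $E(\fn)$ is given by a water-filling formula. It lies strictly above the standard bound when the supersaturation is moderate.
\item[(ii)] In that range the two criteria conflict. With two level sizes, they can be optimized together exactly when each group of factors is at least saturated on its own.
\item[(iii)] If each pair of level sizes may be either counted or ignored, then the limiting optimum is not computable. So no computable family of lower bounds is asymptotically sharp for all such criteria.
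\end{enumerate}

Section~\ref{s2} fixes the notation. Section~\ref{s3} states the main theorem and the constructions behind it, and Section~\ref{s4} applies it to optimality criteria. Section~\ref{s5} compares the results with earlier work. The proofs are collected in Appendix~A, and Appendix~B lists some exactly optimal designs.

\section{Preliminaries}\label{s2}

A design $F(n,q_1^{m_1}\cdots q_l^{m_l})$ has $n$ runs and $l$ groups of columns. Each of the $m_i$ columns in group $i$ takes all levels in $\Z_{q_i}$ equally often. The level sizes $q_i\geq2$ need not be distinct. Put $m=\sum_i m_i$ and
\[
v_i(F)=m_i(q_i-1)/(n-1).
\]
The sum of the $v_i(F)$ is the \emph{degree of saturation}. It exceeds one for an SSD.

A prime denotes transposition and a star conjugate transposition. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a matrix $A$ of order $d$, put $\tau(A)=\tr(A)/d$. The Kronecker sum $f\oplus g$ of two columns has entries $f(x)+g(y)$.

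For a column $f$ with $q_f$ levels, let $P_f$ be the orthogonal projection onto its $(q_f-1)$-dimensional space of contrasts. Put $\rho(f,g)=\tr(P_fP_g)$. If the level combination $(a,b)$ occurs $n_{ab}$ times in $(f,g)$, then
\[
\fn(f,g)=\sum_{a,b}\Bigl(n_{ab}-\frac{n}{q_fq_g}\Bigr)^2=\frac{n^2\rho(f,g)}{q_fq_g},
\qquad \chi^2(f,g)=n\rho(f,g).
\]
Two columns are \emph{fully aliased} if they differ by a permutation of levels. In that case $\chi^2(f,g)\geq n$.

The \emph{nonorthogonality matrix} $\gamma(F)$ is the $l\times l$ matrix with entries
\[
\gamma_{ij}(F)=\frac1{n-1}\sum\rho(f,g).
\]
The sum is over ordered pairs of different columns, with $f$ in group $i$ and $g$ in group $j$. The two standard criteria are linear in this matrix:
\begin{equation}\label{crit}
E(\fn)=\frac{n^2(n-1)}{m(m-1)}\sum_{i,j}\frac{\gamma_{ij}(F)}{q_iq_j},\qquad
\chi^2(F)=\frac{n(n-1)}2\sum_{i,j}\gamma_{ij}(F).
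\end{equation}

A \emph{configuration} $U$ is a finite list of unit vectors $u_a$ in some $\R^d$, divided into $l$ groups. Let $v_i(U)$ be the size of group $i$ divided by $d$. Let
\[
\gamma_{ij}(U)=\frac1d\sum(u_a'u_b)^2,
\]
summed over $a\neq b$ with $a$ in group $i$ and $b$ in group $j$. If $A_i$ is the sum of $u_au_a'$ over group $i$, then
\begin{equation}\label{frame}
\tau(A_i)=v_i(U),\qquad \tau(A_iA_j)=\gamma_{ij}(U)+\delta_{ij}v_i(U).
\end{equation}
Choosing an orthonormal basis of each contrast space turns a design into a configuration with $d=n-1$ and the same $v$ and $\gamma$.

For a positive vector $v=(v_1,\ldots,v_l)$, let $\G(v)$ be the set of all limits of $\gamma(U_t)$ along sequences of configurations with $v(U_t)\to v$. This set is closed, and its definition involves no level sizes. Our limit theorems use the following assumption.

\medskip\noindent
(A) \emph{The level sizes and a positive vector $v$ are fixed, $n\to\infty$ through the common multiples of $q_1,\ldots,q_l$, and the numbers $m_i=m_i(n)$ satisfy $m_i(q_i-1)/(n-1)\to v_i$.}
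\medskip

Call $h$ a \emph{Hadamard order} if there is a Hadamard matrix of order $h$. Products of Hadamard orders are Hadamard orders. For every positive integer $r$, the number $2^tr$ is a Hadamard order for all large $t$ [Wallis (1976)]. We also use the prime number theorem for arithmetic progressions, and standard facts on Gauss sums and Weil's bound [Lidl and Niederreiter (1997), Chapter~5].

\section{The limiting nonorthogonality matrices}\label{s3}

In this section, we first state the main theorem and then describe the constructions used to prove it.

\subsection{The main theorem}

\begin{theo}\label{main}
Assume {\rm(A)}, and let $F_n$ denote a design $F(n,q_1^{m_1}\cdots q_l^{m_l})$.
\begin{enumerate}
\item[\rm(a)] For any sequence $F_n$, every limit point of $\gamma(F_n)$ lies in $\G(v)$.
\item[\rm(b)] For every $\gamma\in\G(v)$ there is a sequence $F_n$ with $\gamma(F_n)\to\gamma$ such that, for all large $n$, every two columns of $F_n$ satisfy $\chi^2(f,g)\leq(\log n)^2$. In particular, these designs have no fully aliased columns.
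\end{enumerate}
\end{theo}

The theorem reduces the asymptotic optimization of linear criteria to a problem about unit vectors.

\begin{coro}\label{cor1}
Assume {\rm(A)}, and let $W$ be a symmetric nonnegative matrix with positive diagonal. Then
\[
\lim_{n\to\infty}\ \min_{F_n}\sum_{i,j}W_{ij}\gamma_{ij}(F_n)=\Gamma(v,W):=\min_{\gamma\in\G(v)}\sum_{i,j}W_{ij}\gamma_{ij}.
\]
The limit is the same if fully aliased columns are forbidden.
\end{coro}

A sequence of designs whose criterion value tends to $\Gamma(v,W)$ will be called \emph{asymptotically optimal}.

\begin{example}
Take $v=(1/2,1/2,1/2)$ and any three level sizes, say $2$, $3$ and $5$. Three lines in the plane at mutual angles of $60^\circ$ give $\gamma_{ii}=0$ and $\gamma_{ij}=1/8$ for $i\ne j$. The total is $3/4$, which is the least possible by Theorem~\ref{water} below. Hence there are asymptotically $\chi^2$-optimal designs in which the nonorthogonality $\gamma_{ii}$ within each group tends to zero.

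Suppose instead that the groups are orthogonal arrays whose matrices $A_i$ commute, as they do in a regular fraction. Then $A_1+A_2+A_3$ has integer eigenvalues, and the limiting total is at least $1$.
\end{example}

\subsection{Replacing real vectors by sign vectors}

The coordinates of a unit vector have different sizes, whereas the entries of a two-level column do not. The next result removes this obstacle exactly.

\begin{theo}\label{flat}
Let $u_1,\ldots,u_s$ be unit vectors in $\R^d$ whose coordinates are rational and nonzero. There are an integer $D$, orthogonal matrices $O_1,\ldots,O_s$ of order $D$, and $N\times D$ matrices $H_1,\ldots,H_s$ with entries $\pm1$, where $N=dD$, such that
\[
H_a'H_b=N\,(u_a'u_b)\,O_a'O_b\qquad\text{for all }a,b.
\]
\end{theo}

Thus, if each $u_a$ is replaced by the $D$ columns of $N^{-1/2}H_a$, neither $v(U)$ nor $\gamma(U)$ changes. The proof spreads an entry of size $r$ over a number of runs proportional to $r^2$. This gives sparse columns whose nonzero entries all have the same size. Their supports are then fitted together to cover all the runs.

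\subsection{Passing to arbitrary level sizes}

We first pass from signs to a large prime number of levels. Let $h_1,\ldots,h_s\in\{\pm1\}^N$, and let $\eta$ be the quadratic character of $\GF(p)$. By Weil's bound, for every large prime $p$ there are $\alpha_a\in\GF(p)$ with $\eta(\alpha_a+x)=h_a(x)$ for $x=1,\ldots,N$. On the $Np^2$ runs $(x,y,z)\in\{1,\ldots,N\}\times\GF(p)^2$, define the $p$-level columns
\[
g_{a,k}(x,y,z)=y+\frac{(z-k)^2}{\alpha_a+x},\qquad k\in\GF(p).
\]

\begin{lema}\label{gauss}
For each $a$, the $p$ columns $g_{a,k}$ are balanced and mutually orthogonal. The projections $Q_a=\sum_kP_{g_{a,k}}$ satisfy
\[
\tr(Q_aQ_b)=p(p-1)(h_a'h_b/N)^2.
\]
\end{lema}

Each $p$-level column will be replaced by a nearly saturated and nearly orthogonal $q$-level design. For a prime $M\equiv1\pmod q$, define an $M\times M$ matrix $D_M$ over $\Z_q$ as follows. Its diagonal is zero. For $x\ne k$, its $(x,k)$ entry is the discrete logarithm of $x-k$ in $\GF(M)$, reduced modulo $q$. Characters are applied to matrices entrywise.

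\begin{lema}\label{tower}
Fix $q\geq2$ and $\nu\geq1$.
\begin{enumerate}
\item[\rm(a)] Let $\varphi$ be a nontrivial character of $\Z_q$, and put $C=\varphi(D_M)$. Then $\|C\|_{\rm op}\leq\sqrt M+1$, and all entries of $C^*C-MI$ and $CC^*-MI$ have modulus at most $3$.
\item[\rm(b)] As $L\to\infty$ through the multiples of $q^\nu$, there are balanced $q$-level designs with $L$ runs and $L(1-q^{-\nu})/(q-1)$ columns such that $\|\sum_fP_f\|_{\rm op}\leq1+o(1)$.
\end{enumerate}
\end{lema}

A Kronecker sum with $D_M$ then brings the design close to the required size, and the few remaining entries are filled at random.

\section{Optimal values of the criteria}\label{s4}

\subsection{The $E(\fn)$ and $\chi^2$ criteria}

By \eqref{crit}, both criteria have weights of the form $W_{ij}=w_iw_j$. For $E(\fn)$ we take $w_i=1/q_i$, and for $\chi^2$ we take $w_i=1$. Let $w$ be a positive vector and suppose that $v_+=\sum_iv_i>1$. Let $c$ be the unique positive solution of
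\begin{equation}\label{level}
\sum_iv_i\min(1,w_i/c)=1,
\end{equation}
and put
\[
B(v,w)=\sum_iv_iw_i(c-w_i)_+ ,\qquad\text{where }t_+=\max(t,0).
\]

\begin{theo}\label{water}
Let $w$ be a positive vector.
\begin{enumerate}
\item[\rm(a)] Every balanced SSD $F$, of any run size, satisfies
\[
\sum_{i,j}w_iw_j\gamma_{ij}(F)\geq B(v(F),w).
\]
\item[\rm(b)] If $v_+>1$, then $\Gamma(v,ww')=B(v,w)$.
\item[\rm(c)] Assume {\rm(A)} and $v_+>1$. Every asymptotically optimal sequence for the weights $ww'$ satisfies
\[
\sum_jw_j\gamma_{ij}(F_n)\to v_i(c-w_i)_+\qquad\text{for each }i.
\]
\end{enumerate}
\end{theo}

For $\chi^2$ we have $c=v_+$ and $B=v_+(v_+-1)$, which is the bound of Yamada and Matsui (2002). For $E(\fn)$, part (a) reads
\begin{equation}\label{newbound}
E(\fn)\geq\frac{n^2}{m(m-1)}\sum_i\frac{m_i(q_i-1)}{q_i}\Bigl(c-\frac1{q_i}\Bigr)_+ ,
\end{equation}
with $c$ computed from $v(F)$. Under (A) with $v_+>1$, the ratio of the minimum of $E(\fn)$ to this bound tends to one. Part (c) describes the optimal designs. For every group with $q_i\leq1/c$, all the entries $\gamma_{ij}$ tend to zero. So, to first order, the factors with many levels carry all the nonorthogonality.

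In the units of Theorem~\ref{water}, the standard bound of Fang, Lin and Liu (2003) is
\[
B_0=\Bigl(\sum_iv_i/q_i\Bigr)^2-\sum_iv_i/q_i^2 .
\]
The refinement of Fang et al.\ (2004), which uses the integrality of the coincidence numbers, adds at most $1/(4n)$.

\begin{coro}\label{cor2}
Assume {\rm(A)} and $v_+>1$, and let $q_1$ be the smallest level size.
\begin{enumerate}
\item[\rm(a)] The standard bound on $E(\fn)$ is asymptotically attained if and only if $\sum_iv_i/q_i\geq1/q_1$.
\item[\rm(b)] If $\sum_iv_i/q_i<1/q_1$, then no sequence of designs is asymptotically optimal under both $E(\fn)$ and $\chi^2$.
\item[\rm(c)] If $l=2$ and $q_1\neq q_2$, then such a sequence exists if and only if $v_1\geq1$ and $v_2\geq1$.
\end{enumerate}
\end{coro}

\begin{example}
Let $(q_1,q_2)=(2,5)$ and $v=(1/5,1)$, so that the degree of saturation is $1.2$. Then $B_0=0$, whereas $c=1/4$ and the true limit is $B=1/100$.
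\end{example}

\subsection{Designs attaining the bound exactly}

Let $L_n(q^m)$ denote an orthogonal array of strength two. It is saturated if $m(q-1)=n-1$; the single column $(0,\ldots,q-1)'$ is allowed. A difference matrix $D(rq,N,q)$ is an $rq\times N$ matrix over an Abelian group of order $q$ in which the difference of any two columns is balanced. It is normalized if its first column is zero.

\begin{theo}\label{exact}
Let $F_1$ be a saturated $L_{n_1}(q^{m_1})$, let $F_2$ be a saturated $L_N(q_2^{m_2})$, and let $D$ be a normalized $D(rq,N,q)$ without identical rows. If $N/q<r\leq N/q_2$, then the SSD
\[
F=(F_1\oplus D',\ 0_{n_1}\oplus F_2)
\]
attains \eqref{newbound} and has no fully aliased columns. In particular, it is $E(\fn)$-optimal.
\end{theo}

These designs come from Theorem~3 of Sun, Lin and Liu (2011). For saturated source designs, that theorem proves optimality when $|r-N/q_2|\leq1$. Theorem~\ref{exact} covers the whole interval $N/q<r\leq N/q_2$.

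\begin{example}
Let $F_1=(0,\ldots,4)'$ and $F_2=L_{20}(2^{19})$, and let $D$ consist of $20$ columns of a normalized $D(25,25,5)$. The resulting $F(100,2^{19}5^{25})$ has coincidence numbers $19$ and $14$. Its $E(\fn)$ is $5.285$, five times the refined standard bound. Nevertheless, it is optimal.
\end{example}

\subsection{General weights}

An experimenter may care about the aliasing between some groups of factors and not between others. This leads to a matrix $W$ with entries $0$ and $1$, so that the criterion is the sum of $\chi^2(f,g)$ over prescribed pairs of groups. Since $\Gamma(v,W)$ does not depend on the level sizes, the groups may be taken to have distinct level sizes.

\begin{theo}\label{undec}
Consider inputs consisting of an integer $l$, a positive rational vector $v$ of length $l$, and a symmetric $l\times l$ matrix $W$ with entries $0$ and $1$ and unit diagonal.
\begin{enumerate}
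\item[\rm(a)] No algorithm distinguishes the case $\Gamma(v,W)=0$ from the case $\Gamma(v,W)\geq1/100$.
\item[\rm(b)] No algorithm produces, for every input, a sequence of lower bounds converging to $\Gamma(v,W)$.
\end{enumerate}
\end{theo}

The proof rests on the following form of the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{lema}[{Ji et al.\ (2020)}]\label{mip}
There is an algorithm that turns each Turing machine into finite sets $\mathcal X$ and $\mathcal A$, a rational probability distribution $\mu$ on $\mathcal X^2$, and a set $\mathcal L\subseteq\mathcal X^2\times\mathcal A^2$, with the following property. Call a family of orthogonal projections $P^x_a$ on a finite-dimensional real space a \emph{strategy} if $\sum_{a\in\mathcal A}P^x_a=I$ for each $x\in\mathcal X$. Define its \emph{loss} as
\[
\sum_{(x,y,a,b)\in\mathcal L}\mu(x,y)\,\tau(P^x_aP^y_b).
\]
If the machine halts, some strategy has loss $0$. Otherwise every strategy has loss at least $1/2$.
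\end{lema}

This is the tracial form of their result: the perfect strategies that they construct in the halting case are projective and consistent. Complex projections can be made real by doubling the dimension, which leaves $\tau(P^x_aP^y_b)$ unchanged.

\section{Discussion and concluding remarks}\label{s5}

We have identified the limiting nonorthogonality matrices of mixed-level designs and derived the limiting optima of the standard criteria. The relation to earlier work is as follows.

(a) The $E(\fn)$ constructions cited in the Introduction prove optimality by making the coincidence numbers differ by at most one. By Corollary~\ref{cor2}(a), no such designs exist for large $n$ when $\sum_iv_i/q_i<1/q_1$. In that range, efficiency should be measured against \eqref{newbound}. Theorem~\ref{water} also covers the other product weights, such as those in the $J_2$ criterion of Xu (2002).

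(b) For vectors with prescribed lengths, the water-filling minimum is known. See Casazza et al.\ (2006) and, for a closely related problem, Viswanath and Anantharam (1999). Theorem~\ref{water}(a) is an application of that inequality, and we include a short proof because it also gives part (c). What is new is that balanced designs with any level sizes attain the bound asymptotically.

(c) Several ingredients of the construction are adapted from earlier work. The use of Gauss sums to produce prescribed signs goes back to Butson (1962) and de Launey and Dawson (1994). Quadratic columns were used for SSDs by Xu and Wu (2005). The last step in the proof of Theorem~\ref{flat} is a form of the weaving of Craigen (1995).

(d) Matrices of the form $(\tr A_iA_j)$, with the $A_i$ positive semidefinite, are called completely positive semidefinite. Their connection with quantum correlations was developed by Laurent and Piovesan (2015). Theorem~\ref{main} brings this connection into factorial design. The undecidability itself is due to Ji et al.\ (2020).

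Apart from Theorems~\ref{flat}, \ref{water}(a) and~\ref{exact}, our main results are asymptotic. We give no rate of convergence, and the designs in the proof of Theorem~\ref{main} are far too large for practical use. Moreover, a zero entry of the limit matrix means only approximate orthogonality. Exact orthogonality near saturation is a different problem, for which see Young (2026) in the two-level case. It would be of interest to find the second-order term in the minimum of $E(\fn)$. It would also be of interest to know whether Theorem~\ref{undec} holds for some fixed number of level sizes, with the accuracy as part of the input.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{flat}]
We start with the $d\times1$ matrices $C_a=u_a$ and apply four kinds of operation:
\begin{itemize}
\item take the Kronecker product of all $C_a$ with the same identity matrix;
\item multiply all $C_a$ on the left by the same orthogonal matrix;
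\item multiply each $C_a$ on the right by its own orthogonal matrix;
\item multiply all $C_a$ by the same positive number.
\end{itemize}
Each operation keeps the ratio of rows to columns equal to $d$. Each also preserves a relation $C_a'C_b=\lambda(u_a'u_b)O_a'O_b$, with a common $\lambda>0$ and orthogonal matrices $O_a$. So it suffices to reach matrices with entries $\pm1$, for then $\lambda=N$.

\emph{Step 1: Equal row lengths.} Write $u_a=r_a/R$ with $r_a$ an integer vector indexed by $\Z_d$ and $R$ a common denominator. Choose a Hadamard matrix $K$ whose order $e$ is a multiple of $d$. Index the rows of $r_a\otimes I_e$ by $X=\Z_d\times\Z_e$ and its columns by $\Z_e$. A row permutation, independent of $a$, changes its entries to $r_a(x_1+x_2)\delta_{x_2,i}$. Multiplying on the left by $I_d\otimes K$ gives
\[
C_a(x,i)=K(x_2,i)\,r_a(x_1+i),\qquad x=(x_1,x_2)\in X.
\]
These entries are nonzero integers. For all $a$ and $x$,
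\begin{equation}\label{rows}
\sum_iC_a(x,i)^2=\sigma:=eR^2/d.
\end{equation}

\emph{Step 2: Equal nonzero entries.} Let $\mathcal R$ be the set of all the values $|C_a(x,i)|$. Choose $t$ such that $2^t\sigma$ and all $2^tr$, $r\in\mathcal R$, are Hadamard orders. For $r\in\mathcal R$, take a Hadamard matrix $K_r$ of order $2^tr$. Define two matrices indexed by the group $Z_r=\Z_{2^tr}^2$:
\begin{align*}
G_r((y,z),(\alpha,\beta))&=K_r(y,\alpha)K_r(z,\beta),\\
\tilde G_r((y,z),(\alpha,\beta))&=K_r(y,\alpha)K_r(z,\beta+y).
\end{align*}
Summing over $z$ first shows that both are Hadamard matrices and that all entries of $\tilde G_r'G_r$ are $\pm2^tr$.

Let $Y$ be a cyclic group of order $4^t\sigma$, and put $Z=Y\times\prod_{r\in\mathcal R}Z_r$. Call a coset of $Z_r$ in $Z$ an \emph{$r$-line}. Let $V_r$ be the orthogonal matrix on $\R^Z$ that acts as $G_r/(2^tr)$ on the factor $Z_r$ and as the identity on the other factors. Column $k$ of $V_r$ has entries $\pm1/(2^tr)$ on the $r$-line through $k$, and zeros elsewhere.

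Let $S$ be the Kronecker product of a Hadamard matrix on $Y$ and all the $\tilde G_r'$, scaled to be orthogonal. For every $r$, all entries of $SV_r$ are $\pm|Z|^{-1/2}$.

We now work on $\R^{Z^X}$, which has one factor $\R^Z$ for each $x\in X$. Let $S_x$ act as the identity on factor $x$ and as $S$ on every other factor. Put $V_{a,i}=\bigotimes_{x\in X}V_{|C_a(x,i)|}$. Replace $C_a$ by
\[
\operatorname{diag}(S_x)_{x\in X}\ (C_a\otimes I)\ \operatorname{diag}(V_{a,i})_{i\in\Z_e},
\]
whose $(x,i)$ block is $C_a(x,i)S_xV_{a,i}$.

Consider the entry in row $(x,z)$ and column $(i,k)$, where $z,k\in Z^X$. It is nonzero exactly when $z_x$ lies on the $|C_a(x,i)|$-line through $k_x$. Its modulus is then $2^{-t}|Z|^{-(|X|-1)/2}$, because the factor $|C_a(x,i)|$ cancels. After scaling, all entries are $0$ or $\pm1$.

\emph{Step 3: Removing the zeros.} The number $M=\prod_r|Z_r|$ is a Hadamard order. Take the Kronecker product of all the matrices with a Hadamard matrix of order $M$. The columns are now indexed by $(i,k,j)$ with $1\leq j\leq M$, and the support of a column does not depend on $j$.

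Fix $a$. By \eqref{rows}, for each $x$ we can partition $Y$ into sets $Y_{x,i}$, $i\in\Z_e$, of sizes $4^tC_a(x,i)^2$. The set $Y_{x,i}\times\prod_rZ_r$ is a disjoint union of exactly $M$ lines of type $|C_a(x,i)|$. Choose a point $k_x(i,j)$ on the $j$th of these lines, and put $k(i,j)=(k_x(i,j))_{x\in X}$.

Translations map $r$-lines to $r$-lines. Hence, for each $\theta\in Z^X$, the supports of the $eM$ columns
\[
(i,\ k(i,j)+\theta,\ j),\qquad i\in\Z_e,\ 1\leq j\leq M,
\]
partition the rows. Every column belongs to exactly one such class. Multiply each class on the right by a Hadamard matrix of order $eM$. All entries become $\pm1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gauss}]
Let $\psi$ be a nontrivial additive character of $\GF(p)$. Over the complex numbers, the contrasts of $g_{a,k}$ are spanned by the vectors $\psi(tg_{a,k})$, $t\neq0$. For fixed $a$, these $p(p-1)$ vectors are orthogonal. Indeed, if the values of $t$ differ, sum over $y$. If they agree and $k\neq k_1$, sum over $z$, since $g_{a,k}-g_{a,k_1}$ is a nonconstant linear function of $z$.

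For $\xi\in\GF(p)$, completing the square gives
\[
\sum_k\psi(\xi k+tg_{a,k})=\mathfrak g\,\eta(t)\,\eta(\alpha_a+x)\,
\psi\Bigl(ty+\xi z-\frac{(\alpha_a+x)\xi^2}{4t}\Bigr),
\]
where $\mathfrak g$ is the quadratic Gauss sum. Hence the range of $Q_a$ has the orthonormal basis
\[
e_{a,t,\xi}=(Np^2)^{-1/2}\,h_a(x)\,\psi\bigl(ty+\xi z-x\xi^2/(4t)\bigr),\qquad t\neq0,\ \xi\in\GF(p).
\]
The inner product of $e_{a,t,\xi}$ and $e_{b,t_1,\xi_1}$ is $h_a'h_b/N$ if $(t,\xi)=(t_1,\xi_1)$, and is zero otherwise. The trace formula follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{tower}]
(a) We have $C=I+E$, where $E(x,k)$ is a nontrivial multiplicative character evaluated at $x-k$. It is standard that $E^*E=EE^*=MI-J$, where $J$ is the matrix of ones. Both claims follow.

(b) Number the runs $0,\ldots,L-1$. For $j=1,\ldots,\nu$, put $L_j=L/q^j$. Let $M_j$ be the least prime with $M_j\geq L_j$ and $M_j\equiv1\pmod q$, so that $M_j/L_j\to1$. For run $t$, let $y_j$ be the $j$th least significant digit of $t$ in base $q$, and put $x_j=\lfloor t/q^j\rfloor$. Take the columns
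\[
y_j+D_{M_j}(x_j,k),\qquad 0\leq k<L_j,\quad 1\leq j\leq\nu.
\]
They are balanced, and their number is as stated.

Their contrasts are spanned by the vectors $\varphi(y_j+D_{M_j}(x_j,k))$ with $\varphi$ nontrivial. Two such vectors with different pairs $(j,\varphi)$ are orthogonal, as one sees by summing over the digit with the smaller index $j$. For fixed $(j,\varphi)$, the Gram matrix of the normalized vectors has operator norm at most $(\sqrt{M_j}+1)^2/L_j=1+o(1)$, by (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) holds because every design gives a configuration.

For (b), fix a small $\varepsilon>0$. Constants in $O(\cdot)$ depend only on the level sizes, $v$ and $\gamma$. Constants in $O_\varepsilon(\cdot)$ may also depend on the choices in Steps 1 and 2. For all large $n$ we construct a design with
\[
\gamma(F_n)=\gamma+O(\sqrt\varepsilon),\qquad \max\chi^2(f,g)=O_\varepsilon(\log n).
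\]
Letting $\varepsilon$ tend to zero sufficiently slowly then proves (b).

A \emph{partial column} leaves some runs blank and takes every level equally often on the others. For such a column, $P_f$ denotes the projection onto its contrasts, extended by zeros. We define $v$ and $\gamma$ for a partial design as before, but divide by the number of runs.

\emph{Step 1: Sign vectors.} There is a configuration $U$ with
\begin{equation}\label{close}
v_i-\varepsilon<v_i(U)<v_i,\qquad |\gamma_{ij}(U)-\gamma_{ij}|<\varepsilon\qquad\text{for all }i,j.
\end{equation}
To obtain $v_i(U)<v_i$, start with a much closer configuration, place several copies of it in mutually orthogonal subspaces, and enlarge the space slightly. This multiplies $v(U)$ and $\gamma(U)$ by any desired rational number below one.

Rational points with nonzero coordinates are dense in the unit sphere. By Theorem~\ref{flat}, we may therefore assume that $U$ consists of vectors $N^{-1/2}h_a$, $a=1,\ldots,s$, with $h_a\in\{\pm1\}^N$.

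\emph{Step 2: The required level sizes.} Let $\nu$ be large, and let $p>1/\varepsilon$ be a large prime with $p\equiv1\pmod{(q_1\cdots q_l)^\nu}$. Form the columns $g_{a,k}$ of Lemma~\ref{gauss}. For each $i$, take the $q_i$-level design of Lemma~\ref{tower}(b) with $p-1$ runs, indexed by the nonzero elements of $\GF(p)$.

For $a$ in group $i$, each $k$, and each column $\phi$ of this design, form the partial column $\phi\circ g_{a,k}$, blank where $g_{a,k}=0$. These columns make up a partial design $F_0$ with $n_0=Np^2$ runs.

Let $T_a$ be the sum of $P_f$ over the columns obtained from $a$. The contrasts of $\phi\circ g_{a,k}$ are contrasts of $g_{a,k}$, and the $g_{a,k}$ are mutually orthogonal. Hence, as $p\to\infty$,
\[
0\preceq T_a\preceq(1+o(1))Q_a,\qquad \tr T_a=(1-q_i^{-\nu})\tr Q_a,
\]
where $\preceq$ is the positive semidefinite order. So the trace norm of $Q_a-T_a$ is at most $(2^{-\nu}+o(1))p^2$. By Lemma~\ref{gauss},
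\[
\bigl|\tr(T_aT_b)/p^2-(h_a'h_b/N)^2\bigr|\leq2^{1-\nu}+o(1).
\]
Now $n_0\gamma_{ij}(F_0)$ is the sum of $\tr(T_aT_b)$ over $a$ in group $i$ and $b$ in group $j$, minus $\sum_a\tr T_a$ over group $i$ when $i=j$. Also $v_i(F_0)\leq v_i(U)$. We may thus fix $\nu$, and then $p$, so that \eqref{close} holds with $F_0$ in place of $U$.

\emph{Step 3: The required size.} Let $M$ be the largest prime with $M\equiv1\pmod{q_1\cdots q_l}$ and $n_0M\leq n$. Then $n_0M/n\to1$. For each column $f$ of $F_0$, with $q$ levels, choose $\theta_f\in\Z_q^M$ uniformly and independently. Replace $f$ by the $M$ partial columns
\[
f\oplus(\theta_f+d_k),\qquad k\in\GF(M),
\]
where $d_k$ is column $k$ of $D_M$. Blanks remain blank.

The contrasts of these columns are spanned by the vectors $\varphi(f)\otimes\varphi(\theta_f+d_k)$. By Lemma~\ref{tower}(a), their projections sum to $P_f\otimes I_M$ plus a matrix of Frobenius norm at most $3q$. Hence the new partial design has the same $v$ as $F_0$, and its $\gamma$ tends to $\gamma(F_0)$.

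Two columns arising from the same $f$ have $\rho=O(M^{-2})$, again by Lemma~\ref{tower}(a). For two columns arising from different $f$ and $g$, the inner product of the second Kronecker factors is a sum of $M$ independent centered terms of modulus one. By Hoeffding's inequality and a union bound, we can fix the $\theta_f$ so that all pairs have $\rho=O_\varepsilon(\log n/n)$.

Append $n-n_0M$ blank runs. For large $n$, group $i$ has fewer than $m_i$ columns, by \eqref{close}. Append entirely blank columns until it has exactly $m_i$. Only $O(\varepsilon n)$ columns are added. If $\beta_f$ is the number of blanks in column $f$, then $q_f$ divides $\beta_f$ and $\sum_f\beta_f=O(\varepsilon n^2)$.

\emph{Step 4: Filling the blanks.} Independently for each column, fill its blanks with a uniformly random balanced arrangement of the levels. This gives a balanced design $F_n$.

Let $Z_f$ be the $n\times(q_f-1)$ matrix with columns $n^{-1/2}\varphi(f)$, for $\varphi$ nontrivial. Then $\rho(f,g)=\|Z_f^*Z_g\|^2$. Write $Z_f=\bar Z_f+R_f$, where $R_f$ is supported on the former blanks and $\bar Z_f$ on the other runs.

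The quantity $\|\bar Z_f^*\bar Z_g\|^2$ is zero if either column was entirely blank. Otherwise it is $(1-1/p+o(1))^2$ times the value of $\rho$ in Step 3. So these quantities are all $O_\varepsilon(\log n/n)$. Their sum over the pairs defining $\gamma_{ij}$ is $n(\gamma_{ij}+O(\varepsilon))$.

It remains to bound
\[
\Delta_{fg}=Z_f^*Z_g-\bar Z_f^*\bar Z_g=R_f^*Z_g+\bar Z_f^*R_g.
\]
Let $f_1,\ldots,f_\beta$ be a random balanced arrangement, let $\varphi$ be nontrivial, and let $|a_t|\leq1$ be fixed. The sum $\Sigma=\sum_ta_t\varphi(f_t)$ has mean zero, and
\[
E|\Sigma|^2=\frac{\beta}{\beta-1}\sum_t|a_t|^2-\frac1{\beta-1}\Bigl|\sum_ta_t\Bigr|^2\leq2\beta.
\]
Conditioning on the other column, we get $E\|\Delta_{fg}\|^2=O((\beta_f+\beta_g)/n^2)$. By Markov's inequality, $\sum_{f\neq g}\|\Delta_{fg}\|^2=O(\varepsilon n)$ with probability at least $1/2$.

A transposition of the arrangement changes $\Sigma$ by at most $4$. By Azuma's inequality, $|\Sigma|=O(\sqrt{n\log n})$ with probability at least $1-n^{-3}$. Hence $\max\|\Delta_{fg}\|^2=O(\log n/n)$ with probability tending to one.

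Fix a filling that satisfies both bounds. The triangle inequality gives $\max\rho=O_\varepsilon(\log n/n)$. The triangle inequality in $\ell_2$, taken over the pairs of columns, gives $\gamma_{ij}(F_n)=\gamma_{ij}+O(\sqrt\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Form each group from orthonormal bases and part of one more. Then $\gamma$ stays bounded, so $\G(v)$ is nonempty. A bound on the criterion bounds every $\gamma_{ii}$, since $W_{ii}>0$. It then bounds every $\gamma_{ij}$, by \eqref{frame} and the Cauchy--Schwarz inequality. So the minimum over $\G(v)$ is attained, and any sequence of optimal designs has convergent subsequences of $\gamma(F_n)$. The two parts of Theorem~\ref{main} give the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{water}]
(a) Consider any configuration with $v_+>1$, and write $v=v(U)$ and $\gamma=\gamma(U)$. Order the groups so that $w_1\geq\cdots\geq w_l$. Put $\bar w_i=\max(w_i,c)$, $\bar w_{l+1}=c$, $A=\sum_iw_iA_i$ and $\Omega=\sum_iv_iw_i\bar w_i$. By \eqref{frame},
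\[
\sum_{i,j}w_iw_j\gamma_{ij}-B(v,w)=\tau(A^2)-\Omega .
\]
Let $\Pi_k$ be the projection onto the span of the first $k$ groups, and put
\[
Y=cI+\sum_{k=1}^l(\bar w_k-\bar w_{k+1})\Pi_k .
\]
Since $A_i\Pi_k=A_i$ for $k\geq i$, we have $\tau(A_iY)\geq v_i\bar w_i$.

The $\Pi_k$ are nested, and $\tau(\Pi_k)\leq v_1+\cdots+v_k$. Equation \eqref{level} says that $\sum_iv_iw_i/\bar w_i=1$. Therefore
\[
\tau(Y^2)=c^2+\sum_k(\bar w_k^2-\bar w_{k+1}^2)\tau(\Pi_k)
\leq\sum_iv_i\Bigl(\frac{c^2w_i}{\bar w_i}+\bar w_i^2-c^2\Bigr)=\Omega .
\]
Expanding $\tau((A-Y)^2)$ now gives
\begin{equation}\label{slack}
\tau(A^2)-\Omega\geq\tau((A-Y)^2)+2\sum_iw_i\bigl(\tau(A_iY)-v_i\bar w_i\bigr).
\end{equation}
Every term on the right is nonnegative, which proves (a).

(b) The function $B$ is continuous in $v$, so $\Gamma(v,ww')\geq B(v,w)$. For the reverse inequality, split $\R^d$ into orthogonal subspaces of dimensions $dv_iw_i/\bar w_i+O(1)$. In the $i$th subspace, place a tight frame of $dv_i+O(1)$ unit vectors. Such a frame exists whenever the number of vectors is at least the dimension [Benedetto and Fickus (2003)].

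As $d\to\infty$, we get $\gamma_{ij}=0$ for $i\neq j$ and $\gamma_{ii}\to v_i(\bar w_i/w_i-1)$. The criterion tends to $B(v,w)$.

(c) Along an asymptotically optimal sequence, every term on the right of \eqref{slack} tends to zero, and $\tau(A_i^2)$ stays bounded. By the Cauchy--Schwarz inequality, $\tau(A_iA)\to v_i\bar w_i$. Finally, $\tau(A_iA)=\sum_jw_j\gamma_{ij}(F_n)+w_iv_i(F_n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Let $w_i=1/q_i$, and use the notation of the preceding proof.

(a) The numbers $\pi_i=v_iw_i/\bar w_i$ sum to one, and
\[
B-B_0=\sum_i\pi_i\bar w_i^2-\Bigl(\sum_i\pi_i\bar w_i\Bigr)^2 .
\]
This vanishes exactly when all the $\bar w_i$ are equal. Since $v_+>1$, some $w_i$ is below $c$. So the condition is $c\geq w_1$. By \eqref{level}, this is equivalent to $\sum_iv_iw_i\geq w_1$, and then $c=\sum_iv_iw_i$.

(b) Here $c<w_1$. By Theorem~\ref{water}(c), optimality under $E(\fn)$ forces $\sum_j\gamma_{1j}\to0$. Optimality under $\chi^2$ forces $\sum_j\gamma_{1j}\to v_1(v_+-1)>0$.

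(c) Suppose that a sequence is optimal under both criteria. By (b), $c=v_1w_1+v_2w_2\geq w_1$. Theorem~\ref{water}(c) gives, in the limit,
\[
\gamma_{11}+\gamma_{12}=v_1(v_1+v_2-1),\qquad w_1\gamma_{11}+w_2\gamma_{12}=v_1(c-w_1).
\]
Hence $\gamma_{11}=v_1(v_1-1)$, and so $v_1\geq1$. In the same way, $v_2\geq1$.

Conversely, if $v_1,v_2\geq1$, let each group be a tight frame for the whole space. Then $A$ is a scalar matrix for every $w$. This minimizes $\tau(A^2)$ for the given $\tau(A)$. Now apply Theorem~\ref{main}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Here $n=n_1N$. For each nontrivial character $\varphi$ of the group, $\varphi(D)^*\varphi(D)=rqI_N$. Since $F_1$ is saturated, the projections of the columns of $F_1\oplus D'$ sum to $(rq/N)\Pi$, where $\Pi=(I-J/n_1)\otimes I_N$. Those of $0_{n_1}\oplus F_2$ sum to the projection onto the orthogonal complement of the range of $\Pi$ among the contrasts.

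The two groups are therefore orthogonal to each other, and the second is an orthogonal array. For the first group, $\gamma_{11}=v_1(rq/N-1)$, where $v_1=(n_1-1)rq/(n-1)$.

Since $1/q<r/N\leq1/q_2$, the solution of \eqref{level} is $c=r/N$. Thus
\[
\sum_{i,j}w_iw_j\gamma_{ij}=(v_1/q)(c-1/q)=B(v,w).
\]
The absence of fully aliased columns is part of Theorem~3 of Sun, Lin and Liu (2011).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{undec}]
Apply Lemma~\ref{mip} to a Turing machine, and put $K=10|\mathcal A|$. Call a vector $(v_{xa})$, indexed by $\mathcal X\times\mathcal A$, \emph{admissible} if
\begin{itemize}
\item each $Kv_{xa}$ is a nonnegative integer;
\item $0.9\leq\sum_av_{xa}\leq1$ for every $x$;
\item $v_{xa}=0$ whenever $(x,x,a,a)\in\mathcal L$ and $\mu(x,x)>0$.
\end{itemize}
There are finitely many admissible vectors, and they can be listed.

For each of them, take one group for every pair $(x,a)$ with $v_{xa}>0$. Put $W_{xa,yb}=1$ if $x=y$. If $(x,y,a,b)\in\mathcal L$ and $\mu(x,y)>0$, put $W_{xa,yb}=W_{yb,xa}=1$. All other weights are zero.

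We claim that if the machine halts, then $\Gamma(v,W)=0$ for some admissible $v$. We also claim that if it does not halt, then $\Gamma(v,W)\geq1/100$ for every admissible $v$.

Suppose that the machine halts, and take a strategy with loss zero. After a Kronecker product with $I_K$, its dimension $d$ is divisible by $K$. Put $v_{xa}=\lfloor K\tau(P^x_a)\rfloor/K$. This vector is admissible. Let group $(x,a)$ consist of $dv_{xa}$ orthonormal vectors in the range of $P^x_a$. For projections, $\tau(PQ)=0$ implies $PQ=0$. So every $\gamma$ entry with weight one vanishes, and $\Gamma(v,W)=0$.

Now suppose that $\Gamma(v,W)<\delta:=1/100$ for some admissible $v$. Then there is a configuration in some $\R^d$ with criterion value at most $\delta$ in which, after discarding surplus vectors, each $x$ has between $0.89d$ and $d$ vectors. Let $U_x$ be the matrix with these vectors as columns, and let $U_{xa}$ be the part belonging to group $(x,a)$. Then
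\[
\|U_x'U_x-I\|^2\leq\delta d .
\]
Take a polar decomposition $U_x=O_xS_x$, where $O_x$ has orthonormal columns and $S_x$ is positive semidefinite. For $s\geq0$, both $(s-1)^2$ and $(s-1)^4$ are at most $(s^2-1)^2$. So $E_x=S_x-I$ satisfies $\tr E_x^2\leq\delta d$ and $\tr E_x^4\leq\delta d$.

With $T=O_x'O_y$ we have $\|T\|_{\rm op}\leq1$ and
\[
U_x'U_y-O_x'O_y=E_xT+TE_y+E_xTE_y .
\]
By H\"older's inequality for Schatten norms, each of the three terms has Frobenius norm at most $\sqrt{\delta d}$.

Let $O_{xa}$ be the part of $O_x$ corresponding to $U_{xa}$. For $x\neq y$ with $\mu(x,y)>0$, the triangle inequality gives
\[
\sum_{(a,b):\,(x,y,a,b)\in\mathcal L}\|O_{xa}'O_{yb}\|^2\leq\bigl(\sqrt{\delta d}+3\sqrt{\delta d}\bigr)^2=16\delta d .
\]
For $x=y$ with $\mu(x,x)>0$, this sum is zero by admissibility.

Put $P^x_a=O_{xa}O_{xa}'$, and add $I-O_xO_x'$ to one of these projections for each $x$. This is a strategy. Each added projection has normalized trace at most $0.11$. The loss is therefore at most $16\delta+0.22<1/2$, and so the machine halts. This proves both claims.

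An algorithm as in (a), run on all admissible $v$, would decide whether the machine halts. An algorithm as in (b) would eventually give positive lower bounds for all admissible $v$ exactly when the machine does not halt. Running the machine in parallel with it would again decide halting. Both are impossible.
\end{proof}

\section{Some exactly optimal designs}

Table~\ref{t1} lists designs from Theorem~\ref{exact} with $F_1=(0,\ldots,q-1)'$ and $F_2=L_N(2^{N-1})$. The matrix $D$ consists of $N$ columns of a normalized square difference matrix $D(rq,rq,q)$; see Hedayat, Sloane and Stufken (1999), Chapter~6. The coincidence numbers are $N-1$ and $N/2+r-1$. In each case they differ by more than one, so the refined standard bound of Fang et al.\ (2004) is not attained.

\begin{table}[h]
\centering
\caption{Some $E(\fn)$-optimal SSDs given by Theorem~\ref{exact}}\label{t1}
\smallskip
\begin{tabular}{ccclccc}
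\hline
$q$&$N$&$r$&Design&Coincidences&Minimum $E(\fn)$&Refined standard bound\\
\hline
3&16&6&$F(48,2^{15}3^{18})$&15, 13&1.091&0.909\\
4&12&4&$F(48,2^{11}4^{16})$&11, 9&3.282&2.872\\
3&24&9&$F(72,2^{23}3^{27})$&23, 20&1.587&1.234\\
5&16&5&$F(80,2^{15}5^{25})$&15, 12&9.231&8.000\\
4&24&8&$F(96,2^{23}4^{32})$&23, 19&6.206&5.042\\
5&20&5&$F(100,2^{19}5^{25})$&19, 14&5.285&1.057\\
4&28&8&$F(112,2^{27}4^{32})$&27, 21&3.142&0.196\\
\hline
\end{tabular}
\end{table}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Benedetto, J. J. and Fickus, M. (2003). Finite normalized tight frames. \emph{Adv. Comput. Math.} \textbf{18} 357--385.
\item Booth, K. H. V. and Cox, D. R. (1962). Some systematic supersaturated designs. \emph{Technometrics} \textbf{4} 489--495.
\item Butson, A. T. (1962). Generalized Hadamard matrices. \emph{Proc. Amer. Math. Soc.} \textbf{13} 894--898.
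\item Casazza, P. G., Fickus, M., Kova\v{c}evi\'c, J., Leon, M. T. and Tremain, J. C. (2006). A physical interpretation of tight frames. In \emph{Harmonic Analysis and Applications} 51--76. Birkh\"auser, Boston.
\item Craigen, R. (1995). Constructing weighing matrices by the method of weaving. \emph{J. Combin. Des.} \textbf{3} 1--13.
\item de Launey, W. and Dawson, J. E. (1994). An asymptotic result on the existence of generalised Hadamard matrices. \emph{J. Combin. Theory Ser. A} \textbf{65} 158--163.
\item Fang, K.-T., Ge, G., Liu, M.-Q. and Qin, H. (2004). Combinatorial constructions for optimal supersaturated designs. \emph{Discrete Math.} \textbf{279} 191--202.
\item Fang, K.-T., Lin, D. K. J. and Liu, M.-Q. (2003). Optimal mixed-level supersaturated design. \emph{Metrika} \textbf{58} 279--291.
\item Hedayat, A. S., Sloane, N. J. A. and Stufken, J. (1999). \emph{Orthogonal Arrays: Theory and Applications}. Springer, New York.
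\item Ji, Z., Natarajan, A., Vidick, T., Wright, J. and Yuen, H. (2020). $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.
\item Laurent, M. and Piovesan, T. (2015). Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. \emph{SIAM J. Optim.} \textbf{25} 2461--2493.
\item Lidl, R. and Niederreiter, H. (1997). \emph{Finite Fields}, 2nd ed. Cambridge Univ. Press.
\item Lin, D. K. J. (1993). A new class of supersaturated designs. \emph{Technometrics} \textbf{35} 28--31.
\item Liu, M.-Q. and Lin, D. K. J. (2009). Construction of optimal mixed-level supersaturated designs. \emph{Statist. Sinica} \textbf{19} 197--211.
\item Sun, F., Lin, D. K. J. and Liu, M.-Q. (2011). On construction of optimal mixed-level supersaturated designs. \emph{Ann. Statist.} \textbf{39} 1310--1333.
\item Viswanath, P. and Anantharam, V. (1999). Optimal sequences and sum capacity of synchronous CDMA systems. \emph{IEEE Trans. Inform. Theory} \textbf{45} 1984--1991.
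\item Wallis, J. S. (1976). On the existence of Hadamard matrices. \emph{J. Combin. Theory Ser. A} \textbf{21} 188--195.
\item Wu, C. F. J. (1993). Construction of supersaturated designs through partially aliased interactions. \emph{Biometrika} \textbf{80} 661--669.
\item Xu, H. (2002). An algorithm for constructing orthogonal and nearly-orthogonal arrays with mixed levels and small runs. \emph{Technometrics} \textbf{44} 356--368.
\item Xu, H. and Wu, C. F. J. (2005). Construction of optimal multi-level supersaturated designs. \emph{Ann. Statist.} \textbf{33} 2811--2836.
\item Yamada, S. and Matsui, T. (2002). Optimality of mixed-level supersaturated designs. \emph{J. Statist. Plann. Inference} \textbf{104} 459--468.
\item Young, C. (2026). An asymptotic form of the Hadamard conjecture. arXiv:2612.12372.
\end{list}

\end{document}
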